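# Randomized Predictor Feedback and the Almost-Sure Limit of Long-Delay Compensation for Single-Input Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing predictor feedbacks for switched linear systems with input delay and unknown future switching require the modes to be close to each other. We determine which part of this requirement is unavoidable for long delays, when the controller may randomize and only almost-sure convergence is required. The plant has one input, controllable modes and a positive dwell time, and the switching does not depend on the controller's random choices. Bring the state matrices to a common block-triangular form with irreducible diagonal blocks, and let $\Lambda^*$ be the largest worst-case growth exponent among the diagonal blocks that depend on the mode. For every delay, a linear predictor feedback with random gains achieves any exponent above $\Lambda^*$. For all sufficiently long delays, no causal controller achieves a given exponent below $\Lambda^*$. Thus mismatch in the input vectors and in the off-diagonal blocks has no effect on the limit. We also treat state matrices that are not all equal and have no nontrivial common complex invariant subspace. If a known schedule that visits every mode with bounded gaps is subject to independent uniform timing jitter, then, for a long delay $D$ and zero initial input, feedback almost surely improves on the open-loop growth rate by at most $O(1/D)$.

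## 1. Introduction

A vehicle that alternates between throttle and brake (Ioannou and Xu, 1994) and a loop closed over a shared network (Donkers et al., 2011) both change their dynamics abruptly, and both respond late to commands. Without switching, predictor feedback gives a controllable linear plant any decay rate under any input delay (Artstein, 1982). With switching, the state to be predicted depends on events that have not yet happened.

Lyapunov-based stability conditions for switched systems with delay are given by Vu and Morgansen (2010) and Mazenc et al. (2018). The predictor of Lin et al. (2005) uses the future of the switching signal. Katsanikakis et al. (2024), building on the treatment of stochastic delays by Kong and Bresch-Pietri (2022), replace it by the predictor of an average system and prove stability when the modes are close enough. Katsanikakis and Bekiaris-Liberis (2025a,b) average exact predictors and exploit a known dwell time, again for close modes. These three papers on switched plants describe the closeness requirement as inherent, but their theorems are sufficient conditions for particular controllers. For delay-free discrete-time systems, Picchiotti et al. (2026) study the structure that permits arbitrarily fast stabilization. Limits on stabilization in senses weaker than mean square are known for scalar delay-free systems with multiplicative noise (Ranade and Sahai, 2019; Ding et al., 2019).

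This paper examines the closeness requirement for all causal controllers, including randomized ones. Randomization is legitimate here because a time-dependent switching signal does not react to the controller. For single-input plants with controllable modes, we compute the exact limit of the best almost-sure exponent as the delay grows. It follows that a decay rate independent of the delay is possible if and only if every mode-dependent irreducible diagonal block is exponentially stable in open loop. This covers some plants that no deterministic controller stabilizes. We also show that, for state matrices that are not all equal and are irreducible over $\mathbb C$, the obstruction needs no adversary. Small independent errors in the switching instants of a known recurrent schedule produce it almost surely.

The design combines act-and-wait control (Insperger, 2006), pulses shaped to leave selected dynamics unexcited (Singer and Seering, 1990), and the observation of Ranade and Sahai (2019) that a controller can bet on an atom of the uncertainty. The main difficulty is the converse, because a signal fixed in advance cannot choose the worse continuation after seeing the input. We prove instead that a non-concentration property of the conditional law of the state survives arbitrary delayed feedback, with a bounded average loss per step. The one-step estimate borrows from the theory of projections of fractal measures (Kaufman, 1968) and from the Cauchy–Schwarz argument for sublevel sets in Carbery et al. (1999).

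Section 2 formulates the problem and gives the design. Section 3 states and proves the results. Section 4 contains examples, and Section 5 lists what remains open.

## 2. Problem Formulation and Control Design

### 2.1 Switched Linear Systems with Input Delay

The plant is
$$\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\tag{1}$$
with $X\in\mathbb R^q$, $U\in\mathbb R$, $D>0$ and modes in $L=\{0,\dots,l\}$. Fix $\tau_d>0$. Let $\Sigma$ be the set of right-continuous, piecewise constant signals $\sigma:[0,\infty)\to L$ whose switching instants are at least $\tau_d$ apart. We write $\Phi_\sigma(t,s)$ for the transition matrix of $\dot X=A_\sigma X$. Norms are Euclidean or induced, and
$$\Gamma(t)=|X(t)|+\Big(\int_{t-D}^t|U(\theta)|^2d\theta\Big)^{1/2}.$$
By variation of constants, there is a constant $C_D$ such that
$$|X(t')|\le C_D\,\Gamma(t),\qquad t\le t'\le t+D.\tag{2}$$

A *controller* is a measurable rule that produces a locally square-integrable input, such that $U|_{[0,t]}$ depends only on the initial data, on $\sigma|_{[0,t)}$ and on a random seed. This includes every well-posed causal feedback of the state and the mode. The switching signal is either fixed or random, and is always independent of the seed.

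The *best exponent* $\lambda^*(D)$ is the infimum of the numbers $\lambda$ for which some controller ensures, for every $\sigma\in\Sigma$ and every initial condition,
$$\limsup_{t\to\infty}\frac1t\ln\Gamma(t)\le\lambda\quad\text{almost surely}.\tag{3}$$

### 2.2 Fixed and Switched Blocks

Call a subspace *invariant* if every $A_i$ maps it into itself. Take a maximal chain of invariant subspaces
$$0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_m=\mathbb R^q .$$
In adapted coordinates $X=(X_1,\dots,X_m)$, all the $A_i$ are block upper triangular. Their $j$-th diagonal blocks $A_i^{[j]}$, $i\in L$, have no nontrivial common invariant subspace.

Block $j$ is *fixed* if $A_i^{[j]}$ does not depend on $i$, and we then denote it by $\bar A^{[j]}$. Otherwise the block is *switched*. With $\Phi_\sigma^{[j]}$ the $j$-th diagonal block of $\Phi_\sigma$, define
$$\Lambda_j=\lim_{t\to\infty}\frac1t\ln\sup_{\sigma\in\Sigma}\big|\Phi_\sigma^{[j]}(t,0)\big|,\qquad \Lambda^*=\max_{j\ \rm switched}\Lambda_j,\tag{4}$$
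where $\max\emptyset=-\infty$. The limits exist by submultiplicativity. By the Jordan–Hölder theorem, $\Lambda^*$ does not depend on the chain. It involves neither $D$ nor the $B_i$.

### 2.3 Randomized Predictor-Based Control Design

Assume that every pair $(A_i,B_i)$ is controllable. The design parameters are a number $\mu>\Lambda^*$, positive integers $N$ and $S$, and a period $T\ge mNH$, where $H=D+\tau_d$. Set $\delta=\tau_d/S$.

Call block $j$ *active* if $\Lambda_j\ge\mu$. Every active block is fixed. Let $\chi_{k,i}$ be the characteristic polynomial of $A_i^{[k]}$. For active $j$, define
$$\pi_j=\prod_{\substack{k>j\\ k\ \rm active}}\chi_{k,0}\ \prod_{\substack{k>j\\ k\ \rm inactive}}\ \prod_{i\in L}\chi_{k,i},\tag{5}$$
and let $b_{j,i}$ be the $j$-th block of the vector $\pi_j(A_i)B_i$. Choose a nonzero smooth function $\psi\ge0$ with compact support in $(0,\delta)$. With $e_{j,i}(\theta)=e^{-\bar A^{[j]}\theta}b_{j,i}$, set
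$$W_{j,i}=\int_0^\delta\psi\,e_{j,i}e_{j,i}^T\,d\theta,\qquad \kappa_{j,i}(\theta)=-\psi(\theta)\,e_{j,i}(\theta)^TW_{j,i}^{-1}.\tag{6}$$
Lemma 1 below shows that $W_{j,i}$ is invertible.

An *attempt* on an active block $j$ occupies an interval $[t_0,t_0+H]$ and starts with $U=0$ on $[t_0-D,t_0]$. The controller draws a guess $g\in L$ and a slot $\nu\in\{0,\dots,S-1\}$ uniformly, with all draws independent. It then applies
$$\bar P=e^{\bar A^{[j]}(D+\nu\delta)}X_j(t_0),\qquad U(t_0+\nu\delta+\theta)=\Big[\pi_j\Big(\frac d{d\theta}\Big)\kappa_{j,g}\Big](\theta)\,\bar P,\quad 0\le\theta\le\delta,\tag{7}$$
and $U=0$ on the rest of the interval. In particular, the delay line is empty again at time $t_0+H$.

A *cycle* has length $T$. It consists of $N$ attempts on each active block, followed by zero input. The controller applies $U=0$ on $[0,D]$ and then runs cycles indefinitely.

This law is linear in the sampled state and never measures $\sigma$. Since $\bar A^{[j]}$ is a diagonal block of every average of the $A_i$, the vector $\bar P$ is an average predictor for a single block.

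## 3. Stability under Randomized Predictor Feedback and Its Limits

### 3.1 Main Results

**Theorem 1.** *Consider the single-input system (1), with every pair $(A_i,B_i)$ controllable.*

*(a) For every $D>0$ and $\lambda>\Lambda^*$, the parameters in Section 2.3 can be chosen so that (3) holds for all $\sigma\in\Sigma$ and all initial conditions. Moreover, there are $p,\rho>0$, independent of $\sigma$, such that*
$$\mathbb E\,\Gamma(t)^p\le\rho\,e^{p\lambda t}\,\Gamma(0)^p,\qquad t\ge0.\tag{8}$$
*If no block is switched, the parameters can be chosen so that $\Gamma$ almost surely vanishes after a finite time.*

*(b) Suppose that some block is switched. There is a proper subspace $V\subset\mathbb R^q$ with the following property. For every $\lambda<\Lambda^*$ and all sufficiently large $D$, there is a random signal in $\Sigma$ under which every controller, for every $X(0)\notin V$ and zero initial input, gives*
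$$\liminf_{t\to\infty}\frac1t\ln\Gamma(t)\ge\lambda\quad\text{almost surely}.$$

*Consequently, $\lambda^*(D)\le\Lambda^*$ for all $D$, and*
$$\lim_{D\to\infty}\lambda^*(D)=\Lambda^*.\tag{9}$$

**Remark 1.** By Theorem 1, a positive decay rate can be maintained for all delays if and only if $\Lambda^*<0$. If $\Lambda^*>0$ and the delay is long enough, every controller diverges almost surely on some fixed signal, however close the modes are. The proof of (b) uses neither controllability nor the restriction to one input, and it places no bound on the size of the input.

**Remark 2.** The exponent $p$ in (8) cannot in general be taken equal to one. If it could, the mean input $\mathbb EU$ would define a deterministic controller with the same estimate, by linearity and Jensen's inequality. Example 1 excludes this. The benefit of randomization therefore comes with rare large transients.

The signal in Theorem 1(b) is constructed for the purpose. The next result shows that ordinary timing errors have a similar effect.

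**Theorem 2.** *Suppose that the $A_i$ are not all equal and have no common invariant subspace in $\mathbb C^q$ other than $0$ and $\mathbb C^q$. Let $\eta,T_0>0$. Take any nominal signal whose switching instants are at least $\tau_d+\eta$ apart and which visits every mode in every interval of length $T_0$. Let $\sigma$ be obtained by postponing these instants by independent amounts, uniform on $[0,\eta]$.*

*There are $C$ and $D_0$, depending only on the $A_i$, $\tau_d$, $\eta$ and $T_0$, such that the following holds for $D\ge D_0$. For every controller, even one that knows the whole nominal signal, every $X(0)\ne0$ and zero initial input, almost surely*
$$\Gamma(t)\ge e^{-Ct/D}\,|\Phi_\sigma(t,0)|\quad\text{for all sufficiently large }t.\tag{10}$$

Zero input gives $\Gamma(t)\le|\Phi_\sigma(t,0)||X(0)|$. In this setting, doing nothing is therefore optimal up to $C/D$ in the exponent.

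### 3.2 Proof of Theorem 1

Lemmas 1 and 2 serve part (a), and Lemmas 3–5 serve part (b).

**Lemma 1.** (Pulse shaping.) *For every active $j$ and every $i\in L$, we have $\pi_j(A_i)B_i\in V_j$, and $W_{j,i}$ is invertible.*

*Proof.* The characteristic polynomial of $A_i$ on $\mathbb R^q/V_j$ divides $\pi_j$. The first claim follows from the Cayley–Hamilton theorem.

Suppose that $b_{j,i}=0$, so that $\pi_j(A_i)B_i\in V_{j-1}$. By controllability, the image of $B_i$ is a cyclic vector for $A_i$ on $\mathbb R^q/V_{j-1}$. Hence $\prod_{k\ge j}\chi_{k,i}$ divides $\pi_j$.

Now count the roots with real part at least $\mu$. Inactive blocks contribute none, because constant signals belong to $\Sigma$. An active block $k$ is a single irreducible real matrix, so all its eigenvalues have real part $\Lambda_k\ge\mu$. Thus $\prod_{k\ge j}\chi_{k,i}$ has more such roots than $\pi_j$, a contradiction.

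So $b_{j,i}\ne0$. By irreducibility, $(\bar A^{[j]},b_{j,i})$ is controllable, and hence $W_{j,i}>0$. ∎

Call an attempt *clean* if $\sigma$ does not switch in $(t_1,t_1+\delta)$, where $t_1=t_0+D+\nu\delta$. Call it *correct* if $g=\sigma(t_1)$.

**Lemma 2.** (Effect of one attempt.) *An attempt on block $j$ gives $X(t_0+H)=QX(t_0)$, where $|Q|$ is bounded uniformly in $\sigma$ and in the draws. If the attempt is clean, then $Q$ is block upper triangular, and its diagonal blocks other than the $j$-th are those of $\Phi_\sigma(t_0+H,t_0)$. If it is also correct, the $j$-th diagonal block is zero.*

*Proof.* Linearity and boundedness follow from (7). Let $\sigma=i$ on $(t_1,t_1+\delta)$. Integration by parts shows that the input contributes
$$\int_0^\delta e^{A_i(\delta-\theta)}\,\pi_j(A_i)B_i\,\kappa_{j,g}(\theta)\,d\theta\ \bar P$$
to $X(t_1+\delta)$. This vector depends only on $X_j(t_0)$. It lies in $V_j$ by Lemma 1, and it stays there under the subsequent free motion. This proves the claim for clean attempts.

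If $g=i$, then by (6) the $j$-th block of this vector is $-e^{\bar A^{[j]}\delta}\bar P$. At time $t_0+H$ it has become $-e^{\bar A^{[j]}H}X_j(t_0)$, which cancels the $j$-th diagonal block of the free motion. ∎

The next lemma is the core of the converse. It holds for any plant of the form (1), with any number of inputs.

**Lemma 3.** (Non-concentration survives delayed feedback.) *Let $0=t_0\le t_0'\le t_1\le t_1'\le\cdots$ satisfy $t'_{k+1}-t_k\le D$. Let $s_0,s_1,\dots$ be independent random vectors. Suppose that $\sigma$ is a function of $s_k$ on $[t_k,t_k')$ and is nonrandom on $[t_k',t_{k+1})$. Write $\Phi_k(s_k)=\Phi_\sigma(t_{k+1},t_k)$. Assume that there are $\beta>0$ and numbers $\gamma_k>0$ such that*
$$\mathbb P\big(|\Phi_k(s_k)d-c|\le r\big)\le\Big(\frac r{\gamma_k|d|}\Big)^{\beta}\qquad\text{for all }c\in\mathbb R^q,\ d\ne0,\ r>0.\tag{11}$$
*Then there is $K$, depending only on $\beta$, such that for every controller, every $X(0)\ne0$ and zero initial input, almost surely*
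$$|X(t_k)|\ge e^{-Kk}\,\gamma_0\cdots\gamma_{k-1}\quad\text{for all sufficiently large }k.$$

*Proof.* By independence we may fix the seed. Let $\mathcal F_k$ be generated by $s_0,\dots,s_k$, with $\mathcal F_{-1}$ trivial. Put $x_k=X(t_k)$, $\Pi_k=\gamma_0\cdots\gamma_{k-1}$ and $\vartheta=\beta/4$. Balls $\mathcal B(x,r)$ are closed, and the constants $C_1,C_2,C_3$ depend only on $\beta$.

*Step 1: the spread of the state.* The input acting before $t_k'$ depends only on $s_0,\dots,s_{k-2}$. The input acting before $t_{k+1}$ depends only on $s_0,\dots,s_{k-1}$. Splitting the variation-of-constants integral at $t_k'$ gives
$$x_{k+1}=\Phi_k(s_k)x_k+v_k(s_0,\dots,s_{k-2};s_k)+w_k(s_0,\dots,s_{k-1}),\tag{12}$$
with $v_0=w_0=0$. The term $v_k$ may depend on $s_k$ in an arbitrary way, but it does not depend on $s_{k-1}$.

For $k\ge1$, let $\nu_k$ be the conditional law of $x_k$ given $\mathcal F_{k-2}$. Define the *spread*
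$$R_k=\inf_{r>0}\ r\,\nu_k\big(\mathcal B(x_k,r)\big)^{-1/\vartheta}.$$
It is finite and $\mathcal F_{k-1}$-measurable. For $\varrho>0$, the inequality $R_k\ge\varrho$ means that $\nu_k(\mathcal B(x_k,r))\le(r/\varrho)^\vartheta$ for all $r>0$. By (11), $R_1\ge\gamma_0|x_0|$.

*Step 2: the spread rarely collapses.* We claim that, for $k\ge1$, $\epsilon>0$ and every $\mathcal F_{k-2}$-measurable $\varrho>0$,
$$\mathbb P\big(R_k\ge\varrho,\ R_{k+1}<\epsilon\gamma_k\varrho\ \big|\ \mathcal F_{k-2}\big)\le C_1\epsilon^{\vartheta/2}.\tag{13}$$
Fix $s_0,\dots,s_{k-2}$. Then $x=x_k$ has law $\nu=\nu_k$ and is independent of $s=s_k$. With $s'$ an independent copy of $s$, define
$$F_x(s)=\Phi_k(s)x+v_k(s),\qquad M_r(x,s)=\mathbb P_{s'}\big(|F_x(s')-F_x(s)|\le r\big).$$
The term $w_k$ only translates $\nu_{k+1}$, so $M_r(x_k,s_k)=\nu_{k+1}(\mathcal B(x_{k+1},r))$.

Fix $r,h>0$. Consider the points $z$ for which $\mathcal B(z,r)$ has mass greater than $h$ under the law of $F_x$. Any family of such points with mutual distances greater than $2r$ has at most $1/h$ members. Taking a maximal family, we cover all such points by at most $1/h$ balls of radius $2r$.

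Therefore, if $M_r(x,s)>h$ and $M_r(x',s)>h$, the vector
$$\Phi_k(s)(x-x')=F_x(s)-F_{x'}(s)$$
lies in one of at most $h^{-2}$ balls of radius $4r$, which do not depend on $s$. The control term has cancelled in this difference. By (11),
$$\mathbb P_s\big(M_r(x,s)>h,\ M_r(x',s)>h\big)\le\min\Big\{1,\Big(\frac{\ell}{|x-x'|}\Big)^\beta\Big\},\qquad \ell=\frac{4r\,h^{-2/\beta}}{\gamma_k}.\tag{14}$$

Let $E$ be the set of points $x$ such that $\nu(\mathcal B(x,u))\le(u/\varrho)^\vartheta$ for all $u>0$. For $x\in E$, the integral of the right-hand side of (14) with respect to $\nu(dx')$ is at most
$$\int_0^1\nu\big(\mathcal B(x,\ell u^{-1/\beta})\big)\,du\le(\ell/\varrho)^\vartheta\int_0^1u^{-1/4}du=\tfrac43(\ell/\varrho)^\vartheta .$$
The Cauchy–Schwarz inequality in $s$ and Fubini's theorem now give
$$\mathbb P\big(x\in E,\ M_r(x,s)>h\big)^2\le\mathbb E_s\Big[\nu\{x\in E:M_r(x,s)>h\}^2\Big]\le\tfrac43(\ell/\varrho)^\vartheta.\tag{15}$$

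If $R_{k+1}<\epsilon\gamma_k\varrho$, then $M_r>(r/(\epsilon\gamma_k\varrho))^\vartheta$ for some $r$, and necessarily $r<\epsilon\gamma_k\varrho$. Rounding $r$ up, we find an integer $j\ge0$ such that $M_{r_j}>h_j$, where
$$r_j=2^{-j}\epsilon\gamma_k\varrho,\qquad h_j=2^{-(j+1)\vartheta}.$$
For this pair, $\ell/\varrho=4\sqrt2\,\epsilon\,2^{-j/2}$. Taking square roots in (15) and summing over $j$ proves (13).

*Step 3: the losses have a bounded average.* Put $Y_k=\ln(\Pi_k/R_k)$. For $\mathcal F_{k-2}$-measurable $y$ and $z\ge0$, estimate (13) reads
$$\mathbb P\big(Y_k\le y,\ Y_{k+1}>y+z\ \big|\ \mathcal F_{k-2}\big)\le C_1e^{-\vartheta z/2}.\tag{16}$$
We cannot take $y=Y_k$, which is not $\mathcal F_{k-2}$-measurable. Instead, set $Z_0=-\ln|x_0|$ and define
$$Z_k=\max\{Z_{k-1},Y_k\},\qquad \Delta_k=Z_k-Z_{k-1},\qquad \zeta_k=\max\{0,\ \Delta_{k+1}-\Delta_k/2\}.$$
Then $Z_1=Z_0$, and $Z_{k-1}$ is $\mathcal F_{k-2}$-measurable.

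Suppose that $n\le\Delta_k<n+1$ and $\zeta_k>z+1$. With $y=Z_{k-1}+n+1$, we have $Y_k\le y$ and
$$Y_{k+1}=Z_{k-1}+\Delta_k+\Delta_{k+1}>y+z+n/2 .$$
Summing (16) over the integers $n\ge0$ yields
$$\mathbb P(\zeta_k>z+1\mid\mathcal F_{k-2})\le C_2e^{-\vartheta z/2}.$$
By induction, every $Z_k$ is almost surely finite. Moreover, $\mathbb E[\zeta_k\mid\mathcal F_{k-2}]\le C_3$, and the $\zeta_k$ have bounded second moments.

Since $\zeta_k$ is $\mathcal F_k$-measurable, the variables $\zeta_k-\mathbb E[\zeta_k\mid\mathcal F_{k-2}]$ are martingale differences along the even indices and along the odd indices. The strong law for martingales gives
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^{n-1}\zeta_k\le C_3\quad\text{almost surely}.$$
Summing $\Delta_{k+1}\le\Delta_k/2+\zeta_k$ gives $Z_n-Z_0\le2\sum_{k=1}^{n-1}\zeta_k$. Hence, almost surely, for all large $k$,
$$R_k\ge\varrho_k:=e^{-(2C_3+1)k}\,\Pi_k .$$

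*Step 4: from spread to size.* Given $\mathcal F_{k-2}$, consider the values of $x_k$ for which $R_k\ge\varrho_k$ and $|x_k|\le e^{-k}\varrho_k$. If this set is nonempty, it lies in the ball of radius $2e^{-k}\varrho_k$ about any of its points. Its $\nu_k$-measure is therefore at most $(2e^{-k})^\vartheta$. The Borel–Cantelli lemma and Step 3 complete the proof, with $K=2C_3+2$. ∎

To verify (11) we use a standard sublevel estimate. Let $\mathcal E$ be the span of all products of an entry of $e^{-A_is}$ with an entry of $e^{A_js}$, for $i,j\in L$. This space of functions of $s$ is finite-dimensional, contains the constants and is closed under differentiation. We write $\operatorname{osc}F=\max_{s,s'}|F(s)-F(s')|$.

**Lemma 4.** (Small-ball estimate.) *Let $s$ be uniform on $[0,\eta]^n$. There are $c_0,\beta>0$, depending only on $\mathcal E$, $n$ and $\eta$, with the following property. If $F:[0,\eta]^n\to\mathbb R^q$ is continuous and nonconstant, and its components belong to $\mathcal E$ in each variable separately, then*
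$$\mathbb P\big(|F(s)-c|\le r\big)\le\Big(\frac r{c_0\operatorname{osc}F}\Big)^\beta\qquad\text{for all }c\in\mathbb R^q,\ r>0.$$

*Proof.* Let $d_0=\dim\mathcal E$. All elements of $\mathcal E$ solve one linear differential equation of order $d_0$ with constant coefficients. If $f\in\mathcal E$ and $\max_{[0,\eta]}|f|=1$, the vector $(f,\dots,f^{(d_0-1)})$ is therefore bounded away from zero and Lipschitz on $[0,\eta]$, uniformly in $f$. So $[0,\eta]$ splits into boundedly many intervals, on each of which one of these derivatives is bounded away from zero.

If $|f^{(j)}|\ge1$ on an interval and $j\ge1$, the set where $|f|\le u$ has measure at most $C_ju^{1/j}$ (Carbery et al., 1999). It follows that, for nonzero $f\in\mathcal E$ and $u\le1$,
$$\mathbb P\big(|f|\le u\max|f|\big)\le Cu^{1/d_0}.$$

Now choose a unit row vector $\phi$ with $\operatorname{osc}\phi F=\operatorname{osc}F$, and put $f=\phi(F-c)$. At a point $s^*$ where $|f|$ is maximal, $|f(s^*)|\ge\frac12\operatorname{osc}F$. Replace the coordinates of $s^*$ by those of $s$, one at a time. If $|f(s)|\le u|f(s^*)|$, there is a first replacement that multiplies $|f|$ by at most $u^{1/n}$. By the one-variable bound, this has probability at most $nCu^{1/(nd_0)}$. The claim follows with $\beta=1/(nd_0)$. ∎

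**Lemma 5.** (A random signal with nearly maximal gain.) *Suppose that $M\neq0$ is an invariant subspace contained in every nonzero invariant subspace, and that the $A_i$ do not all agree on $M$. Let $\mu$ be smaller than the worst-case exponent on $M$, defined as in (4). Then there are $c,\beta,T_1,T_2>0$ with the following property. For each integer $n\ge1$, there is a random concatenation of constant pieces, each of length at least $\tau_d$, of total length $\tau=nT_1+T_2$, whose transition matrix satisfies (11) with gain $ce^{\mu\tau}$.*

*Proof.* Consider the bounded set of matrices
$$e^{-\mu t}e^{A_it}\big|_M,\qquad i\in L,\quad \tau_d\le t\le2\tau_d.$$
Apart from two short end pieces, every admissible signal on a finite interval can be cut into constant pieces with lengths in this range. So the joint spectral radius of the set exceeds one. For a bounded set of matrices, the joint spectral radius is the supremum, over all $k$ and all products of $k$ factors, of the $k$-th root of the spectral radius (Berger and Wang, 1992).

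Hence some concatenation $w$, of length $T_1$, has a transition matrix $\Psi$ with an eigenvalue on $M$ of modulus greater than $e^{\mu T_1}$. Let $P$ be the real spectral projection of $\Psi$ for all its eigenvalues of modulus greater than $e^{\mu T_1}$. Then $PM\ne0$, and for some $c_1>0$,
$$|\Psi^ny|\ge c_1e^{\mu nT_1}|Py|\qquad\text{for all }y\text{ and }n.\tag{17}$$

Put $n_0=q(l+1)$. Let $u_1,\dots,u_{n_0},u_1',\dots,u_l'$ be independent and uniform on $[0,1]$. The signal has four consecutive parts.

1. The sequence of modes $0,1,\dots,l$ is run $q$ times, with durations $\tau_d+u_1,\dots,\tau_d+u_{n_0}$. Call the transition matrix $J(u)$.
2. The concatenation $w$ is run $n$ times.
3. Mode $0$ is held for time $\tau_d+n_0-\sum_k u_k$.
4. For $i=1,\dots,l$, mode $i$ is held for time $\tau_d+u_i'$ and then mode $0$ for time $\tau_d+1-u_i'$. Call the transition matrix $J'(u')$.

The total length is nonrandom and has the form $nT_1+T_2$. We claim that, for some $c_2>0$ and all $d,y$,
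$$\max_u|PJ(u)d|\ge c_2|d|,\qquad \operatorname{osc}J'(\cdot)y\ge c_2|y|.\tag{18}$$
Both left-hand sides are seminorms, so it suffices to show that they vanish only at zero.

Suppose that $PJ(u)d\equiv0$. By analyticity, this holds for all real durations. Differentiating at zero durations gives $PA_{i_1}\cdots A_{i_k}d=0$ for all products with $0\le k\le q$ factors. Thus $P$ annihilates the invariant subspace generated by $d$. If $d\neq0$, that subspace contains $M$, which contradicts $PM\neq0$.

Suppose that $J'(u')y$ is constant. Extend again to all real $u'$, and give zero duration to all modes other than $0$ and $i$. Then $e^{-A_0t}e^{A_it}y'$ is constant in $t$, where $y'=e^{A_0t'}y$ for some $t'$. So $e^{A_it}y'=e^{A_0t}y'$, and differentiation gives $(A_i-A_0)e^{A_0t}y=0$ for all real $t$. This holds for every $i$. The span of the vectors $e^{A_0t}y$ is therefore an invariant subspace on which all modes agree. It cannot contain $M$, so $y=0$. This proves (18).

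The transition matrix of part 3 has a uniformly bounded inverse. By (17) and (18), the transition matrix $\Phi$ of the whole signal satisfies
$$\operatorname{osc}\Phi(\cdot)d\ge c_3e^{\mu nT_1}|d|,$$
with $c_3$ independent of $n$. Lemma 4 applies to $\Phi(\cdot)d$, with constants that are also independent of $n$. ∎

**Proof of Theorem 1.** (a) Choose $\mu\in(\Lambda^*,\lambda)$ and $a>\max\{\lambda,|A_0|,\dots,|A_l|\}$. Put $\epsilon=(\lambda-\mu)/4$, and fix $\sigma\in\Sigma$.

Call a cycle *good* if all its attempts are clean and every active block receives at least one correct attempt. An open interval of length $\tau_d$ contains at most one switching instant, so an attempt fails to be clean with probability at most $1/S$. Attempts are correct independently, each with probability $1/(l+1)$. A cycle therefore fails to be good with probability at most
$$\epsilon_0=\frac{mN}S+m\Big(\frac l{l+1}\Big)^N .$$

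Let $\Psi$ be the matrix that maps the state across one cycle. By Lemma 2, there is $C\ge1$, independent of $T$ and $\sigma$, with two properties. First, $|\Psi|\le Ce^{aT}$ in every cycle. Second, in a good cycle $\Psi$ is block upper triangular, its active diagonal blocks vanish, and its other diagonal blocks have norm at most $Ce^{\mu T}$.

Consider a product of $n$ good cycles. Split each factor into its block-diagonal and strictly upper triangular parts, and expand. Every term with at least $m$ strictly upper triangular factors vanishes. So the product has norm at most
$$(4C)^n\,e^{(n\mu+m(a-\mu))T}.\tag{19}$$
Choose $n$, then $N$, then $S$, and finally $T$, so that
$$\frac{m(a-\mu)}n\le\epsilon,\qquad n\epsilon_0(a-\mu)\le\epsilon,\qquad \frac{\ln(4C)}T\le\epsilon .$$

Divide the cycles into consecutive groups of $n$. Let $I_k=0$ if all cycles of group $k$ are good, and $I_k=1$ otherwise. The matrix of group $k$ has norm at most $e^{nT\xi_k}$, where
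$$\xi_k=\mu+2\epsilon+(a-\mu)I_k,\qquad \mathbb E\xi_k\le\lambda-\epsilon.$$
Because $\sigma$ is fixed, the bounded variables $\xi_k$ are independent. Within a group, $\Gamma(t)$ is at most a constant times the norm of the state at the start of the group. The strong law of large numbers and (2) give (3).

By Hoeffding's lemma, $\mathbb Ee^{pnT\xi_k}\le e^{pnT\lambda}$ whenever $0<pnT(a-\mu)^2\le8\epsilon$. Independence then gives (8).

If no block is switched, take $\mu$ so small that every block is active. Since $n\ge m$, a group of good cycles then has the zero matrix. Each group consists of good cycles with probability at least $3/4$, so such a group almost surely occurs.

(b) Let $j$ be a switched block with $\Lambda_j=\Lambda^*$. Among the invariant subspaces $V$ with $V\cap V_j=V_{j-1}$, choose one of largest dimension. The image $M$ of $V_j$ in $\mathbb R^q/V$ is a copy of block $j$.

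An invariant subspace that strictly contains $V$ meets $V_j$ in more than $V_{j-1}$. By irreducibility, it contains $V_j$. So the quotient plant on $\mathbb R^q/V$ satisfies the hypotheses of Lemma 5. For fixed initial data, every controller for (1) is also a controller for the quotient, whose initial state is nonzero when $X(0)\notin V$.

Take $\mu\in(\lambda,\Lambda^*)$, and let $n$ be the largest integer with $\tau=nT_1+T_2\le D/2$. Concatenate independent copies of the signal in Lemma 5. The result belongs to $\Sigma$. Lemma 3 applies to the quotient with $t_k=k\tau$ and $t_k'=t_{k+1}$. Together with (2), it gives
$$\liminf_{t\to\infty}\frac1t\ln\Gamma(t)\ge\mu-\frac{K-\ln c}{\tau}\quad\text{almost surely}.$$
The constants $K$ and $c$ do not depend on $D$, and $\tau\ge D/2-T_1$. So the right-hand side exceeds $\lambda$ for large $D$, which proves (b).

Finally, Fubini's theorem shows that for each controller there is a fixed $\sigma\in\Sigma$ for which this lower bound holds for almost every seed. Hence $\lambda^*(D)\ge\lambda$ for large $D$. Together with (a), this proves (9). If no block is switched, (9) follows from (a) alone. ∎

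### 3.3 Proof of Theorem 2

**Lemma 6.** (Jitter is visible in every direction.) *Under the hypotheses of Theorem 2, there is an integer $n$ with the following property. Let $i_0,\dots,i_n$ be the modes of any $n+1$ consecutive pieces of the nominal signal. Let $\phi$ be a nonzero row vector, $d$ a nonzero column vector and $h\in\mathbb R$. Then*
$$\phi\,e^{A_{i_n}\ell_n}\cdots e^{A_{i_0}\ell_0}\,d\tag{20}$$
*is not constant on any nonempty open subset of the hyperplane $\ell_0+\dots+\ell_n=h$.*

*Proof.* Let $G$ be the group of all finite products of matrices $e^{A_i\ell}$ whose real durations sum to zero. Its real span $\mathcal A$ is an algebra containing $I$. Differentiating $e^{A_it}e^{-A_jt}$ shows that $A_i-A_j\in\mathcal A$. Since conjugation by $e^{A_it}$ preserves $G$, we also have $[A_i,\mathcal A]\subset\mathcal A$. So $\mathcal A$ contains $[A_i,A_j]=[A_i,A_j-A_i]$ and all higher commutators.

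A complex Lie algebra of matrices that acts irreducibly is contained in the sum of its derived algebra and the scalar matrices (Humphreys, 1972, Section 19.1). Apply this to the Lie algebra generated by the $A_i$ and take real parts. It follows that every $A_i$ lies in $\mathcal A$. Consequently $\mathcal Ay=\mathbb R^q$ for all $y\ne0$.

Choose finitely many matrices $G_a\in G$ that span $\mathcal A$, and a mode $i$ with $A_i\ne A_0$. The products
$$G_a\,e^{A_it}e^{-A_0t}\,G_b\,e^{A_0h}$$
have total duration $h$ and involve finitely many sequences of modes. The nominal signal has a dwell time and visits every mode in every interval of length $T_0$. So, for large $n$, each of these sequences, read in time order, is a subsequence of $i_0,\dots,i_n$.

If (20) were constant on an open subset, it would be constant on the whole hyperplane by analyticity. Set the unused durations to zero and differentiate at $t=0$. This gives
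$$\phi\,\mathcal A\,(A_i-A_0)\,\mathcal A\,e^{A_0h}d=0,$$
which is impossible because $\mathcal Ay=\mathbb R^q$ for all $y\neq0$. ∎

**Proof of Theorem 2.** Every piece of the nominal signal has length at most $T_0$. Let $n$ be given by Lemma 6, and let $D\ge6(n+1)T_0$. Put $t_0=0$, and choose nominal switching instants $t_1,t_2,\dots$ with
$$D/3\le t_{k+1}-t_k\le D/2.$$
Let $s_k\in[0,\eta]^n$ collect the jitters of the first $n$ nominal instants in $[t_k,t_{k+1})$. Condition on all the other jitters. Then
$$\Phi_k(s_k)=Q_kJ_k(s_k),$$
where $J_k$ is the transition matrix from $t_k$ to the $(n+1)$-th nominal instant in that interval, and $Q_k$ is nonrandom.

By Lemma 6, $\operatorname{osc}\phi J_k(\cdot)d>0$ for all unit $\phi$ and $d$, whatever the nominal durations. There are finitely many sequences of modes, and the nominal durations lie in $[0,T_0]$. By compactness, this oscillation is at least a constant $c_1>0$ that is independent of $k$ and $D$.

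Taking for $\phi$ a leading right singular vector of $Q_k$ gives $|Q_ky|\ge|Q_k||\phi y|$ for all $y$. Hence
$$\operatorname{osc}\Phi_k(\cdot)d\ge c_1|Q_k||d|.$$
By Lemma 4, (11) holds with $\gamma_k=c_0c_1|Q_k|$. Since the $J_k$ are uniformly bounded, $\gamma_k\ge c_2|\Phi_k(s_k)|$ for a constant $c_2\in(0,1]$.

Lemma 3, with $t_k'=t_{k+1}$, now gives almost surely, for all large $k$,
$$|X(t_k)|\ge(c_2e^{-K})^k\,|\Phi_\sigma(t_k,0)|.$$
We have $k\le3t_k/D$. For $t\in[t_{k-1},t_k]$, use (2) and the boundedness of $\Phi_\sigma(t,t_k)$. This yields (10) with $C=3(K-\ln c_2)+1$. ∎

## 4. Illustrative Examples

**Example 1 (switching input gain).** Consider the scalar plant
$$\dot X=\alpha X+(1\pm\epsilon)U(t-D),\qquad \alpha>0,\quad0<\epsilon<1,\quad D\ge\tau_d.$$
Under a deterministic controller, the input acting on $[kD,(k+1)D]$ is determined by the signal before time $kD$. For all real $y$ and $v$,
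$$\max_\pm|y+(1\pm\epsilon)v|\ge\epsilon|y|.$$
Choosing the sign interval by interval therefore produces a signal with $|X((k+1)D)|\ge\epsilon e^{\alpha D}|X(kD)|$. So no deterministic controller stabilizes this plant when $\epsilon e^{\alpha D}\ge1$. However, no block is switched. By Theorem 1(a), the randomized law brings the state to zero in finite time almost surely, for every delay and every $\sigma\in\Sigma$.

**Example 2 (switching actuator dynamics).** A simple throttle and brake model is
$$\dot X_1=X_2,\qquad\dot X_2=X_3,\qquad\dot X_3=-c_\sigma X_3+b_\sigma U(t-D),$$
with $b_i\ne0$ and positive $c_i$ that are not all equal. Only the last block is switched, so $\Lambda^*=-\min_ic_i$. Every decay rate below $\min_ic_i$ is achievable for every delay and dwell time, however different the modes are. No larger rate is achievable for all delays.

**Example 3 (nearly identical modes).** The first example of Katsanikakis et al. (2024) has the state matrices
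$$A_0=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad A_1=A_0+0.01\begin{bmatrix}1&-1\\1&1\end{bmatrix}.$$
The eigendirections of $A_0$ are real and those of $A_1-A_0$ are not, so Theorem 2 applies. Both traces are at least $3$, which gives $|\Phi_\sigma(t,0)|\ge e^{3t/2}$. Take a known periodic schedule of the two modes with arbitrarily small uniform jitter. For long enough delays, every controller then diverges almost surely from every nonzero state with zero initial input.

**Example 4 (a bound at finite delay).** Let $\bar A$ have an eigenvalue with real part $\alpha>0$. Take $A_0=\bar A-\epsilon I$ and $A_1=\bar A+\epsilon I$, with arbitrary $B_i$, and let $D>\tau_d$. Put
$$\eta=\min\{1,(D-\tau_d)/2\},\qquad \tau=D-\eta.$$
Let the modes alternate at the instants $k\tau+s_k$, where the $s_k$ are independent and uniform on $[0,\eta]$. This signal belongs to $\Sigma$.

Project the state on a corresponding left eigenvector, identifying $\mathbb C$ with $\mathbb R^2$. Over one period the free motion is multiplied by $e^{\alpha\tau\pm\epsilon(\tau-2s_k)}$, up to a fixed rotation, with alternating signs. So (11) holds with $t_k=k\tau$, $t_k'=t_k+\eta$, $\beta=1$ and
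$$\gamma_k=\epsilon\eta\,e^{\alpha\tau\pm\epsilon\tau-2\epsilon\eta}.$$
Suppose that the initial projection is nonzero and the initial input is zero. By Lemma 3, every controller diverges almost surely as soon as
$$\epsilon\eta\,e^{\alpha(D-\eta)-2\epsilon\eta}>e^{K},$$
where $K$ is an absolute constant. For every $D>\tau_d$, this occurs when $\alpha$ is large enough. For fixed $\bar A$ and long delays, a mismatch of order $e^{-\alpha D}$ already defeats every randomized controller.

## 5. Conclusions and Discussion

For single-input switched linear systems with controllable modes and a dwell time, the best almost-sure exponent converges to $\Lambda^*$ as the delay grows. Mismatch in the input vectors and in the off-diagonal blocks can be overcome by randomizing the predictor. Mismatch inside an exponentially unstable irreducible diagonal block cannot be overcome at long delays by any causal controller, and the uncertainty of the switching instants is enough to cause this.

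The positive result concerns almost-sure convergence and moments of low order. It needs an exact model and a switching signal that does not react to the controller, and its transient constants may be large. We have not determined $\lambda^*(D)$ at finite delays in general. Nor have we decided whether a plant with $\Lambda^*=0$ can be stabilized at a rate that vanishes as $D$ grows. For several inputs the lower bounds remain valid, but Lemma 1 uses the cyclicity of a single-input plant, and the exact limit is left open.

## References

Artstein, Z. (1982). Linear systems with delayed controls: A reduction. *IEEE Trans. Autom. Control*, 27(4), 869–879.

Berger, M.A. and Wang, Y. (1992). Bounded semigroups of matrices. *Linear Algebra Appl.*, 166, 21–27.

Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12(4), 981–1015.

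Ding, J., Peres, Y., Ranade, G., and Zhai, A. (2019). When multiplicative noise stymies control. *Ann. Appl. Probab.*, 29(4), 1963–1992.

Donkers, M.C.F., Heemels, W.P.M.H., van de Wouw, N., and Hetel, L. (2011). Stability analysis of networked control systems using a switched linear systems approach. *IEEE Trans. Autom. Control*, 56(9), 2101–2115.

Humphreys, J.E. (1972). *Introduction to Lie Algebras and Representation Theory*. Springer.

Insperger, T. (2006). Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Trans. Control Syst. Technol.*, 14(5), 974–977.

Ioannou, P. and Xu, Z. (1994). Throttle and brake control systems for automatic vehicle following. *IVHS Journal*, 1(4), 345–377.

Katsanikakis, A. and Bekiaris-Liberis, N. (2025a). Input delay compensation for a class of switched linear systems via averaging exact predictor feedbacks. arXiv:2503.08446.

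Katsanikakis, A. and Bekiaris-Liberis, N. (2025b). Stabilization of linear switched systems with long constant input delay via average or averaging predictor feedbacks. arXiv:2506.03908.

Katsanikakis, A., Bekiaris-Liberis, N., and Bresch-Pietri, D. (2024). Average predictor-feedback control design for switched linear systems. arXiv:2410.22044.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15, 153–155.

Kong, S. and Bresch-Pietri, D. (2022). Prediction-based controller for linear systems with stochastic input delay. *Automatica*, 138, 110149.

Lin, L., Chen, Y., and Cui, P. (2005). Stabilization of LTI switched systems with input delay. In *Int. Conf. Control Autom.*, Budapest.

Mazenc, F., Malisoff, M., and Özbay, H. (2018). Stability and robustness analysis for switched systems with time-varying delays. *SIAM J. Control Optim.*, 56(1), 158–182.

Picchiotti, F., Alves Lima, T., and Girard, A. (2026). Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455.

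Ranade, G. and Sahai, A. (2019). Control capacity. *IEEE Trans. Inf. Theory*, 65(1), 235–254.

Singer, N.C. and Seering, W.P. (1990). Preshaping command inputs to reduce system vibration. *J. Dyn. Syst. Meas. Control*, 112(1), 76–82.

Vu, L. and Morgansen, K.A. (2010). Stability of time-delay feedback switched linear systems. *IEEE Trans. Autom. Control*, 55(10), 2385–2390.
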